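# Model-Free Work-Like Quantities and the Limits of Virtual Escorting in Pulling Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Virtual escorting extracts from a fixed set of trajectories infinitely many work-like quantities that satisfy the work fluctuation theorem, some with almost no variance. Evaluating them requires the system's energy function. We ask which quantities remain when this function is unknown and the system may have hidden states. We consider overdamped coordinates, coupled to finitely many unobserved states that obey detailed balance, and pulled by a harmonic trap that neither pauses nor revisits a position. We find all square-integrable trajectory functionals whose average is $e^{-\Delta F}$ for every such system. They are generated by the Hummer–Szabo identity and by the absence of current in equilibrium. When the system in fact has no hidden states, we obtain their least variance exactly, as an effective resistance. This resistance also bounds the error of biased estimators in the local asymptotic minimax sense, and a lower bound of the same form holds when a relaxation stage is added. For a free particle dragged at constant speed, with dissipated work $w\ge1$ and no relaxation stage, no such functional improves on the variance of $e^{-W}$ by more than a factor of order $\sqrt w$.

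---

*Introduction—*When a system is driven from an equilibrium state $A$ toward a state $B$, the work and the free energy difference, in units of $k_BT$, obey [1]

$$\langle e^{-W}\rangle=e^{-\Delta F}.\tag{1}$$

Lee and Jarzynski [2] recently showed that $W$ can be replaced by any member of an infinite family $W_\theta$, evaluated on the same trajectories. Their method, virtual escorting, builds on escorted simulations [3] and is related to protocol post-processing [4]. Its best member has zero variance if the process ends in equilibrium. They close by asking whether the method can be used on experimental records of a few coordinates.

Equation (1) is usable in the laboratory because $W$ is computed from the trap and the measured coordinate alone, and the identity holds whatever is attached to that coordinate. We call a functional with this property *model-free*. The quantity $W_\theta$, by contrast, contains the system's force field. Which functionals are model-free, and how small can their variance be?

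Many examples follow from the identity of Hummer and Szabo [5], by combining time slices of the trajectory. Oberhofer and Dellago [6] derived optimal weights for such combinations when reconstructing a free energy profile. Minh and Chodera [7] extended the combinations to general equilibrium averages. In their numerical example the estimate of $\Delta F$ barely improved, and they left open whether other weights would do better. Optimality results also exist for pooling forward and reverse data [8], and the quantum energy measurements compatible with Eq. (1) have been characterized [9]. To our knowledge, no earlier work classifies the model-free functionals of a trajectory or optimizes over all of them.

We do both, for a harmonic trap that neither pauses nor revisits a position, and for finitely many hidden states. The optimum is evaluated on a system that has no hidden states, although the experimenter does not know this. We then show that the mere possibility of weakly coupled hidden states can restore the exponential variance that virtual escorting removes.

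*Background—*The observed coordinate $x\in\mathbb R^d$ is held in a trap

$$V(x,t)=\tfrac12|x-\lambda_t|^2,\qquad 0\le t\le\tau .$$

We choose units in which temperature, mobility and stiffness equal one. Throughout, $\lambda_t$ is smooth and one-to-one during a switching stage $[0,\tau_s]$, with $\tau_s>0$, and constant during a relaxation stage $[\tau_s,\tau]$. The protocol is *one-stage* if $\tau=\tau_s$. We write $\bar t=\min(t,\tau_s)$ and

$$W_t=\int_0^t\partial_rV(x_r,r)\,dr,\qquad W=W_\tau .$$

A *system* $S$ has finitely many hidden states $a$. Their energies $E_a(x)$ are smooth, with bounded first and second derivatives. The hidden state jumps at bounded continuous rates $k_{ab}(x)\ge0$ satisfying $e^{-E_a}k_{ab}=e^{-E_b}k_{ba}$, and

$$dx_t=-\nabla(E_{a_t}+V)(x_t,t)\,dt+\sqrt2\,d\omega_t ,\tag{2}$$

where $\omega_t$ is a standard Brownian motion. The process starts in equilibrium. With $Z_A^S$ and $Z_B^S$ the initial and final partition functions, $e^{-\Delta F_S}=Z_B^S/Z_A^S$. Every system obeys the Feynman–Kac identity [5,10]

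$$\big\langle e^{-W_t}G(x_t,a_t)\big\rangle_S=\frac1{Z_A^S}\sum_a\int dx\,G(x,a)\,e^{-E_a(x)-V(x,t)} .\tag{3}$$

We fix a *reference system* with a single state, of energy $E(x)$, and set $U=E+V$. Its path law is $P$, and its initial and final equilibrium densities are $\pi_A$ and $\pi_B$. Averages, variances and free energies without the label $S$ refer to it. We write $D_S$ for the likelihood ratio of the observed path under $S$, relative to $P$.

A functional $Y[x]$ of the observed path, with $\langle Y^2\rangle<\infty$, is **model-free** if

$$\langle Y\rangle_S=e^{-\Delta F_S}\quad\text{for every system }S.\tag{4}$$

If $Y>0$, then $-\ln Y$ is a work-like quantity in the sense of Ref. [2]. We do not require positivity, continuity, or additivity in time.

*Model-free estimators—*Let $f(x,t)$ and $u(x,t)$ be a smooth scalar and a smooth vector field, both of compact support, with $f(x,\tau)=0$. Define

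$$Y_{f,u}=e^{-W}+f(x_0,0)+\int_0^\tau e^{-W_t}\Big[(\partial_tf-f\,\partial_tV)\,dt+u\circ dx_t\Big],\tag{5}$$

where $\circ$ is the Stratonovich product. The terms containing $f$ are a continuous-time form of the time-slice combinations of Refs. [5–7]. The term containing $u$ has zero mean because the reweighted ensemble of Eq. (3) carries no current. Hence $Y_{f,u}$ is model-free (Appendix B). Our first result is the converse.

**Result 1.** *For a one-stage protocol, $Y$ is model-free if and only if it is a limit in $L^2(P)$ of functionals $Y_{f,u}$.*

The central step (Appendix C) holds with or without a relaxation stage. It states that every model-free $Y$ can be written, under $P$, as

$$Y=\psi(x_0)+\sqrt2\int_0^\tau e^{-W_t}\,h_t\cdot d\omega_t ,\tag{6}$$

where $h_t$ depends only on the path during $[\bar t,t]$. While the trap moves, the response of $Y$ to fresh noise can therefore depend on the past only through the factor $e^{-W_t}$.

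To derive Eq. (6) we couple $x$ to a chain of hidden states, which acts as a probe of one stretch of the trajectory. A probe obeying detailed balance cannot by itself tell when the stretch occurred, or in which direction it was traversed. A trap that never returns supplies both pieces of information.

*Least variance—*For the reference system, define

$$g_n(x,t)=\big\langle e^{-nW_t}\delta(x-x_t)\big\rangle,\qquad \eta=\frac{g_1^2}{g_0\,g_2}\le1 .$$

Here $g_0$ is the evolving density, and $g_1=e^{-U}/Z_A$ by Eq. (3). The ratio $\eta$ is the effective sample fraction of the weights $e^{-W_t}$ among the trajectories that are at $x$ at time $t$. Perfect virtual escorting yields $e^{-W_{\theta^\star}}=(g_1/g_0)(x_\tau,\tau)$ [2], the conditional mean of $e^{-W}$ given the endpoint. Thus $\eta(x,\tau)$ measures exactly the fluctuations which that method removes.

We now introduce the time spent near $x$, discounted by $\eta$,

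$$K(x)=\int_0^\tau dt\,\big\langle\eta(x_{\bar t},\bar t\,)\,\delta(x-x_t)\big\rangle ,\tag{7}$$

and set

$$\mathcal V=\sup_\phi\frac{\big(\langle\phi\rangle_B-\langle\phi\rangle_A\big)^2}{\operatorname{Var}_A\phi+\frac12\int dx\,K\,|\nabla\phi|^2}.\tag{8}$$

The subscripts denote averages over $\pi_A$ and $\pi_B$, and $\phi\neq0$ is smooth with compact support. Equation (8) has the form of Dirichlet's principle for the effective resistance between $\pi_A$ and $\pi_B$, in a medium of conductivity $K/2$. The variance term is a parallel channel supplied by the initial equilibrium sample. A resistance formula is also known for multistate estimators built from equilibrium samples [11].

**Result 2.** *With or without a relaxation stage, every model-free $Y$ satisfies, in the reference system,*

$$e^{2\Delta F}\operatorname{Var}Y\ge\mathcal V.\tag{9}$$

*For a one-stage protocol, equality holds for exactly one model-free functional,*

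$$Y^\star=e^{-\Delta F}\left[\Phi(x_0)+\frac12\int_0^\tau e^{-W_t}\,\frac{g_1}{g_2}\,\nabla\Phi\cdot\big(dx_t+\nabla U\,dt\big)\right].\tag{10}$$

*The integral is an Itô integral, $\Phi$ is the finite-energy weak solution of*

$$\pi_A\Phi-\tfrac12\nabla\cdot(K\nabla\Phi)=\pi_B ,\tag{11}$$

*and $\mathcal V=\langle\Phi\rangle_B-1$.*

Results 1 and 2 are derived in Appendix D. Every coefficient in Eq. (10), including the prefactor, is computed from the reference model. Nevertheless $Y^\star$ averages to the correct $e^{-\Delta F_S}$ for every system, so an error in the model affects only the variance.

Both results are unchanged if Eq. (4) is demanded only for systems with $\sup_{a,x}|\nabla E_a-\nabla E|<\epsilon$, for any fixed $\epsilon>0$. Consequently, any $e^{-W_\theta}$ whose relative variance is below $\mathcal V$ is biased for some system whose forces are arbitrarily close to those of the model.

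One might hope to evade Eq. (9) by learning the model from the data, or by abandoning exponential averages, as in Ref. [12]. The next result covers arbitrary functions of $N$ independent trajectories (Appendix E).

**Result 3.** *The following hold with or without a relaxation stage.*

*(a) If $\hat Y_N$ has mean $e^{-\Delta F_S}$ for every system, then $e^{2\Delta F}\operatorname{Var}\hat Y_N\ge\mathcal V/N$ in the reference system.*

*(b) For any estimators $\Delta F_N^{\rm est}$, biased or not, and any $\epsilon>0$,*

$$\liminf_{N\to\infty}\ \sup_{S:\ \langle(D_S-1)^2\rangle<\epsilon}N\Big\langle\big(\Delta F_N^{\rm est}-\Delta F_S\big)^2\Big\rangle_S\ \ge\ \mathcal V.\tag{12}$$

*Dragged-particle model—*Take $d=1$, $E=0$ and $\lambda_t=v\bar t$ with $v>0$ [13]. At the end of the switching stage, the mean lag behind the trap and the dissipated work are

$$y=v(1-e^{-\tau_s}),\qquad w=v(v\tau_s-y),$$

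and $y^2\le2w$. The relative variance of $e^{-W}$ is $e^{2w}-1$. In Appendix F we show that for all $v$, $\tau_s$ and $\tau$,

$$\frac{(e^w-1)^2}{e\,\big[\,3+2y+2y^2e^{4y^2}(\tau-\tau_s)\big]}\ \le\ \mathcal V\ \le\ e^{2w}-1 .\tag{13}$$

For a one-stage protocol, no model-free functional therefore improves on the variance of $e^{-W}$ by more than the factor $e(3+2y)\coth(w/2)$. At fixed speed this factor stays bounded as the pull is lengthened. A relaxation stage increases the possible gain at most linearly in its duration.

Two comparisons show where this cost comes from. If the system is known, perfect virtual escorting has relative variance $\exp[y^2e^{-2(\tau-\tau_s)}]-1$. If $E(x)$ is unknown but hidden states are excluded, the Cramér–Rao bound is Eq. (8) with $\eta$ replaced by $1$, and is at most $2v^2\tau_se^{y^2}$.

For example, let $v=1$ and $\tau=\tau_s=21$, so that $w\approx20$. The first of these quantities is about $1.7$ and the second is below $115$. By contrast, $\mathcal V$ lies between $1.7\times10^{16}$ and $2.4\times10^{17}$.

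*Discussion—*Post-processing can lower the variance of a pulling experiment without risking bias, and for one-stage protocols Eq. (5) generates every way of doing so. Since $Y_{f,u}$ is affine in $f$ and $u$, minimizing its mean square is a linear least-squares problem, which takes the place of the score matching used in Ref. [2]. Gains beyond Eq. (9) must rest on assumptions about the system.

Several restrictions should be kept in mind. With a relaxation stage we have proved Eq. (6) and the lower bounds, but neither a full classification nor attainment. Further identities then appear: by detailed balance, $e^{-W}[G(x_s,x_t)-G(x_t,x_s)]$ has zero mean for bounded $G$ and $s,t\ge\tau_s$. We have not treated protocols that revisit a position, bidirectional data, or environments restricted to Langevin coordinates.

Finally, Result 3(b) is asymptotic, and its proof uses hidden states that do not interconvert during the experiment. It makes no claim about biased estimators when a bound on the hidden relaxation times is known in advance.

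## Appendix A: Conventions and standard tools

Let $\mathcal F_{[s,t]}$ be the completed $\sigma$-field generated by the observed path on $[s,t]$, and let $\mathcal F_t=\mathcal F_{[0,t]}$. The forward and backward noises of the reference system are the path functionals

$$\sqrt2\,\omega_t=x_t-x_0+\int_0^t\nabla U\,dr,\qquad \sqrt2\,\bar\omega_t=x_0-x_t+\int_0^t\nabla U\,dr .\tag{A1}$$

Call a functional *tame* if it is bounded by $C\exp(C\sup_t|x_t|)$ for some $C$. Examples are $e^{\pm W_t}$, $\omega_t$ and $\bar\omega_t$. By Gronwall's inequality, tame functionals have moments of all orders in every system.

**Martingale representation** [14]. Consider a diffusion with Lipschitz drift and additive noise $\sqrt2\,\omega$. Every functional $X\in L^p$, $p>1$, equals $\langle X|x_0\rangle+\int H_r\cdot d\omega_r$ for an adapted $H$. For bounded $\mathcal F_t$-measurable $G$ and $t'>t$,

$$\big\langle X\,G\,(\omega_{t'}-\omega_t)\big\rangle=\Big\langle G\int_t^{t'}H_r\,dr\Big\rangle .\tag{A2}$$

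**Time reversal** [15]. Let $Q_t$ be the probability measure on $\mathcal F_t$ proportional to $e^{-W_t}P$. Under $Q_t$, the reversed path $\tilde x_r=x_{t-r}$ starts in equilibrium and solves

$$d\tilde x_r=-\nabla U(\tilde x_r,t-r)\,dr+\sqrt2\,d\tilde\omega_r ,$$

where $\tilde\omega_r=\bar\omega_t-\bar\omega_{t-r}$ is a Brownian motion. In particular, $(g_2/g_1)(x,t)$ is the mean of $e^{-W_t}$ over reversed paths started at $x$. By Gronwall's inequality it lies between $e^{-C(1+|x|)}$ and $e^{C(1+|x|)}$.

**Likelihood ratios.** For a system $S$, put $\chi_a=E_a-E$ and

$$M_a(s,t)=\exp\Big(-\tfrac1{\sqrt2}\int_s^t\nabla\chi_a\cdot d\omega-\tfrac14\int_s^t|\nabla\chi_a|^2dr\Big).$$

Draw $x$ from $P$, and let $a_t$ jump at the rates $k_{ab}(x_t)$, from a uniformly chosen state, without acting back on $x$. By Girsanov's theorem [14], the law of $S$ results from reweighting by a constant, times $e^{-\chi_{a_0}(x_0)}$, times the product of the factors $M_a$ over the sojourns. Since $\nabla\chi_a$ is bounded, this weight has all moments, and so does its conditional mean $D_S$. Thus $\langle Y\rangle_S=\langle YD_S\rangle$ is continuous on $L^2(P)$.

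Let $R(x)$ be the rate matrix, including its negative diagonal. Averaging over hidden paths and expanding the survival probabilities gives

$$\frac{Z_A^S}{Z_A}D_S=\sum_{m\ge0}\ \sum_{a_0,\dots,a_m}\ \int_{t_1<\dots<t_m}e^{-\chi_{a_0}(x_0)}M_{a_0}(0,t_1)\prod_{p=1}^mR_{a_{p-1}a_p}(x_{t_p})\,M_{a_p}(t_p,t_{p+1}),\tag{A3}$$

with $t_{m+1}=\tau$. We use this series only for linear $\chi_a$ and rates of compact support. By Eq. (A1), its $m$th term is then bounded by $C^m/m!$ times a fixed tame functional, locally uniformly in the parameters. This justifies the expansions and differentiations in Appendix C.

## Appendix B: The functionals of Eq. (5) are model-free

Let $m_a=e^{-E_a-V}/Z_A^S$, so that $\partial_tm_a=-m_a\partial_tV$. By Eq. (3), the terms containing $f$ have mean

$$\sum_a\int dx\Big[(fm_a)(x,0)+\int_0^\tau\partial_t(fm_a)\,dt\Big]=0 .$$

Next, $u\circ dx=u\cdot dx+\nabla\cdot u\,dt$. Inserting Eq. (2), dropping the martingale term and using Eq. (3), we find that the term containing $u$ has mean

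$$\sum_a\int_0^\tau dt\int dx\,\nabla\cdot(u\,m_a)=0 .$$

Hence $\langle Y_{f,u}\rangle_S=\langle e^{-W}\rangle_S=e^{-\Delta F_S}$. By continuity, the same holds for limits in $L^2(P)$.

## Appendix C: Derivation of Eq. (6)

Let $Y$ be model-free. We use only the fact that $Z_A^S\langle Y\rangle_S=Z_B^S$ does not depend on the rates.

### 1. A chain of hidden states

Take states $0,\dots,n$, with $n\ge2$, and $\chi_a(x)=2b_a\cdot x$ for vectors $b_a$. Link $j$ joins the states $j-1$ and $j$. It is crossed from either endpoint $a$ at the rate $\epsilon_jc_j(x)e^{\chi_a(x)}$, where $\epsilon_j\ge0$, and $c_j\ge0$ is continuous with compact support. These rates obey detailed balance. Link $j$ contributes

$$-\epsilon_j\,c_j\,e^{\chi_a}\,\sigma_j(a)\,\sigma_j(a')$$

to $R_{aa'}$, where $\sigma_j(j)=1$, $\sigma_j(j-1)=-1$, and $\sigma_j=0$ elsewhere.

Consider the coefficient of $\epsilon_1\cdots\epsilon_n$ in Eq. (A3). Each link occurs once, and links that are consecutive in time must share a state. The links therefore occur in the order $1,\dots,n$ or in the order $n,\dots,1$.

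Let $t_j$ be the time at which link $j$ occurs, and let $I_j$ be the interval between $t_j$ and $t_{j+1}$. By Eq. (A1),

$$M_a(s,t)=e^{-\sqrt2\,b_a\cdot(\omega_t-\omega_s)-|b_a|^2(t-s)},$$

$$\bar M_a(t)\equiv e^{-\chi_a(x_0)}M_a(0,t)\,e^{\chi_a(x_t)}=e^{-\sqrt2\,b_a\cdot\bar\omega_t-|b_a|^2t}.$$

Summing over the first and last hidden states, we find that the coefficient is

$$\int_{t_1<\dots<t_n}[\bar M_0-\bar M_1](t_1)\;\Pi\;[M_n-M_{n-1}](t_n,\tau)+\int_{t_1>\dots>t_n}[\bar M_n-\bar M_{n-1}](t_n)\;\Pi\;[M_0-M_1](t_1,\tau),\tag{C1}$$

where

$$\Pi=\prod_{j=1}^nc_j(x_{t_j})\prod_{j=1}^{n-1}\exp\Big(b_j\cdot(x_{t_j}+x_{t_{j+1}})+\int_{I_j}\big[b_j\cdot\lambda_r+\gamma_j(x_r)\big]dr\Big)$$

and $\gamma_j(x)=-b_j\cdot[x+\nabla E(x)]-|b_j|^2$.

Since $Z_A^S\langle Y\rangle_S$ is independent of the $\epsilon_j$, the product of $Y$ with expression (C1) has zero mean. This mean is an entire function of the $b_a$. If it is known to vanish only for small $b_a$, it still vanishes for all $b_a$.

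Fix components $i$ and $l$, and differentiate with respect to $b_0^i$ and $b_n^l$ at $b_0=b_n=0$. We obtain

$$\int\big\langle Y\,\Xi(t_1,t_n)\,\Pi\big\rangle\,dt_1\cdots dt_n=0,\tag{C2}$$

where the integral runs over both increasing and decreasing sequences, and

$$\Xi(s,t)=\begin{cases}\bar\omega_s^i\,(\omega_\tau^l-\omega_t^l),&s<t,\\[2pt] \bar\omega_t^l\,(\omega_\tau^i-\omega_s^i),&s>t.\end{cases}$$

Two simplifications are available. First, by multilinearity and dominated convergence, Eq. (C2) extends to all continuous $c_j$ of at most exponential growth. We may therefore absorb the factors $e^{b_j\cdot(x_{t_j}+x_{t_{j+1}})}$ into the $c_j$, and then set $c_1=c_n=1$.

Second, we may delete the $\gamma_j$ from $\Pi$. To see this, multiply $\Pi$ by $\prod_j\exp(-\int_{I_j}\gamma_j\,dr)$ and expand each exponential in ordered integrals. Every resulting term has the form of Eq. (C2) for a longer chain. In that chain, state $j$ is replaced by consecutive copies with the same $b_j$, joined by links with $c=-\gamma_j$. Each term therefore vanishes. Since $\gamma_j$ grows at most linearly, the series is dominated by a tame functional, and its sum vanishes too.

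### 2. Segments of the trajectory

For $s\ne t$, define the *segment* $(\ell,z,\Lambda)$ by

$$\ell=|t-s|,\qquad z_r=x_{s\pm r},\qquad\Lambda_r=\lambda_{s\pm r}\qquad(0\le r\le\ell),$$

where $\pm$ is the sign of $t-s$. After rescaling $r$ to $[0,1]$, segments lie in the Polish space of triples with $0<\ell\le\tau$, with $z$ and $\Lambda$ continuous, and with $|\Lambda|\le\max_t|\lambda_t|$.

Let $\nu$ be the finite signed measure $Y\,\Xi(s,t)\,dP\,ds\,dt$. With $s=t_1$, $t=t_n$ and $m=n-2$, part 1 shows that $\int\Theta\,d\nu=0$ for every function

$$\Theta=\int_{0<r_1<\dots<r_m<\ell}\ \prod_{p=1}^mc_p(z_{r_p})\prod_{p=0}^m\exp\Big(b_p\cdot\int_{r_p}^{r_{p+1}}\Lambda_r\,dr\Big)\,dr_1\cdots dr_m .\tag{C3}$$

Here $m\ge0$, $r_0=0$ and $r_{m+1}=\ell$. The relabeled $c_p$ are arbitrary bounded continuous functions, and the $b_p$ are arbitrary vectors.

The functions $\Theta$ are bounded and continuous, and include the constant $1$. Their span is an algebra, by the shuffle argument for iterated integrals [16]: in a product, the two sets of times interleave, and the vectors $b_p$ add on each subinterval.

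They also separate segments. The choice $m=1$, $c_1=1$, $b_0=b_1=0$ gives $\ell$. The choice $c_2=\dots=c_m=1$, $b_1=\dots=b_m=0$ gives

$$\int_0^\ell\frac{(\ell-r)^{m-1}}{(m-1)!}\,c_1(z_r)\,\exp\Big(b_0\cdot\int_0^r\Lambda\Big)\,dr .$$

As $m$ varies, these moments determine the continuous function $c_1(z_r)\exp(b_0\cdot\int_0^r\Lambda)$. Varying $c_1$ and $b_0$ then determines $z$ and $\Lambda$.

On a Polish space, an algebra of bounded continuous functions that contains $1$ and separates points also separates finite measures [17]. Hence $\nu$ annihilates every bounded Borel function of the segment.

### 3. The trap as a clock

Suppose that $s<t$ and $s<\tau_s$. Then no other pair of times produces the same $(\ell,\Lambda)$. Indeed, $\lambda$ takes the value $\Lambda_0=\lambda_s$ only once, which fixes $s$. The opposite orientation would require $\lambda_{s-r}=\lambda_{s+r}$ for small $r>0$, which is impossible.

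Now fix $s_0\le\bar t_0$ and a bounded $\mathcal F_{[s_0,t_0]}$-measurable $G$. Let $\zeta(s,t)$ be bounded, measurable and supported in $\{s<s_0,\ t>t_0\}$. By the previous paragraph, $\zeta G$ is a Borel function of the segment, so $\int\zeta G\,d\nu=0$. Since $\zeta$ is arbitrary,

$$\big\langle Y\,\bar\omega_s^i\,G\,(\omega_\tau^l-\omega_t^l)\big\rangle=0$$

for almost all $s\le s_0$ and $t\ge t_0$, and then for all of them by continuity. Taking differences in both times and renaming them, we arrive at

$$\big\langle Y\,(\bar\omega_s^i-\bar\omega_{s'}^i)\,G\,(\omega_{t'}^l-\omega_t^l)\big\rangle=0\tag{C4}$$

whenever $s'\le s\le\bar t$, $t\le t'$, and $G$ is bounded and $\mathcal F_{[s,t]}$-measurable.

### 4. Forward and backward martingales

Write $Y=\psi(x_0)+\sqrt2\int_0^\tau H_t\cdot d\omega_t$. For $t<t'$, set

$$X=\big\langle Y(\omega_{t'}^l-\omega_t^l)\,\big|\,\mathcal F_t\big\rangle=\sqrt2\,\Big\langle\int_t^{t'}H_r^l\,dr\,\Big|\,\mathcal F_t\Big\rangle .$$

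Then $X\in L^2(P)$, and $e^{W_t}X\in L^{3/2}(Q_t)$ by Hölder's inequality.

In reversed time, $\mathcal F_{[s,t]}$ is the history up to $r=t-s$, and $\bar\omega_s-\bar\omega_{s'}=\tilde\omega_{t-s'}-\tilde\omega_{t-s}$ is a subsequent Brownian increment. Equation (C4) says that, under $Q_t$, the variable $e^{W_t}X$ is orthogonal to $G$ times this increment, provided $r\ge t-\bar t$.

Apply Eq. (A2) to the reversed diffusion. It shows that the integrand representing $e^{W_t}X$ vanishes for $r>t-\bar t$. Hence $e^{W_t}X$ is $\mathcal F_{[\bar t,t]}$-measurable.

Finally, by Lebesgue's differentiation theorem, $X/(t'-t)\to\sqrt2H_t^l$ in $L^2(P)$ as $t'\downarrow t$, for almost every $t$. Thus $h_t=e^{W_t}H_t$ is $\mathcal F_{[\bar t,t]}$-measurable for almost every $t$, which is Eq. (6).

## Appendix D: Derivation of Results 1 and 2

### 1. A sum rule and the lower bound

Apply Eq. (4) to the single-state system $E+\epsilon\phi$, with $\phi\in C_c^\infty$. Differentiating $Z_A^S\langle Y\rangle_S=Z_B^S$ at $\epsilon=0$ gives

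$$\Big\langle Y\Big[\phi(x_0)+\tfrac1{\sqrt2}\int_0^\tau\nabla\phi\cdot d\omega\Big]\Big\rangle=e^{-\Delta F}\langle\phi\rangle_B .$$

By Eq. (6) and Itô's isometry, this becomes

$$\langle\psi\phi\rangle_A+\int_0^\tau\big\langle e^{-W_t}h_t\cdot\nabla\phi(x_t)\big\rangle\,dt=e^{-\Delta F}\langle\phi\rangle_B .\tag{D1}$$

Equations (6) and (D1) were obtained from systems with forces arbitrarily close to those of the reference. Apart from $\langle Y\rangle=e^{-\Delta F}$, they are the only consequences of Eq. (4) used below. This proves the remark on weak coupling that follows Result 2.

We have $W_t=W_{\bar t}$, and given $x_{\bar t}$ this variable is independent of the later path. In averages involving $h_t$ and $x_t$, we may therefore replace $e^{-nW_t}$ by $(g_n/g_0)(x_{\bar t},\bar t\,)$. The Cauchy–Schwarz inequality then gives

$$\big\langle e^{-W_t}h_t\cdot\nabla\phi(x_t)\big\rangle^2\le\big\langle e^{-2W_t}|h_t|^2\big\rangle\,\big\langle\eta(x_{\bar t},\bar t\,)\,|\nabla\phi(x_t)|^2\big\rangle .$$

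Moreover, $\langle\psi\rangle_A=e^{-\Delta F}$ and

$$\operatorname{Var}Y=\operatorname{Var}_A\psi+2\int_0^\tau\big\langle e^{-2W_t}|h_t|^2\big\rangle\,dt .$$

Subtract $e^{-\Delta F}\langle\phi\rangle_A$ from both sides of Eq. (D1) and apply Cauchy–Schwarz once more:

$$e^{-2\Delta F}\big(\langle\phi\rangle_B-\langle\phi\rangle_A\big)^2\le\operatorname{Var}Y\,\Big[\operatorname{Var}_A\phi+\tfrac12\int K|\nabla\phi|^2\Big].$$

This is Eq. (9).

### 2. Completeness of Eq. (5)

From now on let $\tau=\tau_s$, so that $K=\int_0^\tau(g_1^2/g_2)\,dt$. Let $\mathcal H$ be the closed subspace of $L^2(P)$ formed by the functionals

$$[\psi,j]=\psi(x_0)+\sqrt2\int_0^\tau e^{-W_t}j(x_t,t)\cdot d\omega_t ,$$

whose squared norm is $\int\pi_A\psi^2+2\iint g_2|j|^2$. By Eq. (6), $\mathcal H$ contains every model-free functional, including $e^{-W}$.

Let $\mathcal D$ be the space of weakly differentiable functions $\alpha(x)$ with finite energy

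$$\|\alpha\|_K^2=\int\pi_A\alpha^2+\tfrac12\int K|\nabla\alpha|^2 .$$

The weights $\pi_A$ and $K$ are integrable and, by Appendix A, locally bounded away from zero and infinity. Hence $C_c^\infty$ is dense in $\mathcal D$: one truncates the values of $\alpha$, multiplies by a slowly varying cutoff, and mollifies.

The map $\alpha\mapsto\Sigma_\alpha=[\alpha,\ g_1\nabla\alpha/(2g_2)]$ is an isometry from $\mathcal D$ into $\mathcal H$. In this notation Eq. (D1) reads

$$\langle Y\,\Sigma_\phi\rangle=e^{-\Delta F}\langle\phi\rangle_B .\tag{D2}$$

It extends to all $\phi\in\mathcal D$, because $\pi_B/\pi_A\in L^2(\pi_A)$.

Given $u\in C_c^\infty(\mathbb R^d\times(0,\tau))$, define $f$ by $g_1f=\nabla\cdot\int_t^\tau g_1u\,dr$. Then

$$\partial_t(g_1f)+\nabla\cdot(g_1u)=0 .$$

Under $P$, the $dt$ terms in the square bracket of Eq. (5) add up to this expression divided by $g_1$. Therefore

$$Y_{f,u}-e^{-W}=[f(\cdot,0),u].$$

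Let $\mathcal N\subset\mathcal H$ be the closure of these differences. If $[\alpha,j]\in\mathcal H$ is orthogonal to $\mathcal N$, then for all such $u$,

$$\iint\big[\alpha\,\nabla\cdot(g_1u)+2g_2\,j\cdot u\big]\,dx\,dt=0 .$$

Since $g_1$ is smooth and positive, $g_1u$ is an arbitrary test field. Thus $\nabla\alpha=2g_2j/g_1$ weakly. In other words, every element of $\mathcal H$ orthogonal to $\mathcal N$ equals $\Sigma_\alpha$ for some $\alpha\in\mathcal D$.

If $Y$ is model-free, then $Y-e^{-W}$ lies in $\mathcal H$, and by Eq. (D2) it is orthogonal to every $\Sigma_\alpha$. It therefore lies in $\mathcal N$. Together with Appendix B, this proves Result 1.

### 3. The optimal functional

The model-free functionals form the affine space $e^{-W}+\mathcal N$, and all have the same mean. The variance is therefore minimized by the unique element orthogonal to $\mathcal N$. By part 2, this element has the form $Y^\star=e^{-\Delta F}\Sigma_\Phi$ with $\Phi\in\mathcal D$, which is Eq. (10). Equation (D2) becomes

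$$\int\pi_A\Phi\,\phi+\tfrac12\int K\,\nabla\Phi\cdot\nabla\phi=\int\pi_B\,\phi\qquad(\phi\in\mathcal D).$$

This is the weak form of Eq. (11), and it determines $\Phi$ uniquely.

The choices $\phi=1$ and $\phi=\Phi$ give $\langle\Phi\rangle_A=1$ and $\|\Phi\|_K^2=\langle\Phi\rangle_B$. Hence $e^{2\Delta F}\operatorname{Var}Y^\star=\langle\Phi\rangle_B-1$. The quotient in Eq. (8) tends to the same value as $\phi\to\Phi$ in $\mathcal D$. Equality therefore holds in Eq. (9).

## Appendix E: Estimators built from $N$ trajectories

We use Barankin's description of the best unbiased estimator as a projection [18]. Let $\mathcal M$ be the closed span of all $D_S$ in $L^2(P)$; it contains $1$. The orthogonal projection $Y^\circ$ of $e^{-W}$ onto $\mathcal M$ is model-free, so it obeys Eq. (9). Also, $Y^\circ-e^{-\Delta F}$ is a limit of finite sums

$$\xi=\sum_i\alpha_i\,(D_{S_i}-1),\qquad\alpha_i\ne0 .$$

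Along such a sequence,

$$\frac{\langle Y^\circ\xi\rangle^2}{\langle\xi^2\rangle}\longrightarrow\operatorname{Var}Y^\circ\ \ge\ e^{-2\Delta F}\,\mathcal V.\tag{E1}$$

For $p_i>0$ with $\sum_ip_i<1$, the mixture $D=1+\sum_ip_i(D_{S_i}-1)$ is itself the likelihood ratio of a system. To construct it, take the disjoint union of the hidden states of the $S_i$ and of the reference, and shift the energies in each part by a constant. For this system $e^{-\Delta F_S}=\langle Y^\circ D\rangle$.

**Part (a).** We may assume that $\operatorname{Var}\hat Y_N<\infty$. Unbiasedness gives

$$\Big\langle\hat Y_N\prod_{n=1}^ND[x^n]\Big\rangle=\langle Y^\circ D\rangle .$$

Both sides are polynomials in the $p_i$. Comparing their linear terms yields $\langle\hat Y_N\sum_n\xi[x^n]\rangle=\langle Y^\circ\xi\rangle$. Since $\langle\xi\rangle=0$, the Cauchy–Schwarz inequality gives

$$\operatorname{Var}\hat Y_N\ge\frac{\langle Y^\circ\xi\rangle^2}{N\langle\xi^2\rangle},$$

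and Eq. (E1) completes the proof.

**Part (b).** Fix $\xi$ and a small $\varrho>0$. Consider the family $p_i=\varrho|\alpha_i|+\vartheta\alpha_i$, with $|\vartheta|<\varrho$, whose likelihood ratios $D_\vartheta$ are affine in $\vartheta$. Uniformly in $\vartheta$, we have $\langle(D_\vartheta-1)^2\rangle=O(\varrho^2)$ and $D_\vartheta\ge1-2\varrho\sum_i|\alpha_i|$. The Fisher information and the derivative of the free energy difference satisfy

$$I(\vartheta)=\langle\xi^2/D_\vartheta\rangle\le[1+O(\varrho)]\langle\xi^2\rangle,\qquad\frac{d\Delta F_\vartheta}{d\vartheta}=-[1+O(\varrho)]\,e^{\Delta F}\langle Y^\circ\xi\rangle .$$

Take a smooth prior density $q$ on $[-\varrho,\varrho]$ that vanishes at the endpoints and has finite information $I_q=\int q'^2/q$. The van Trees inequality [19] states that the mean squared error of any estimator, averaged over $q$, is at least

$$\frac{\big(\int q\;d\Delta F_\vartheta/d\vartheta\big)^2}{N\int qI+I_q}.$$

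For small $\varrho$ the whole family lies in the neighborhood appearing in Eq. (12). Multiply the bound by $N$, let $N\to\infty$, then let $\varrho\to0$, and finally use Eq. (E1). This gives Eq. (12).

## Appendix F: Bounds for the dragged-particle model

During the switching stage, let $y_t=v(1-e^{-t})$ and $w_t=v\int_0^ty_r\,dr=v(vt-y_t)$. The process $x_t$ is Gaussian, with mean $vt-y_t$ and covariance $e^{-|t-s|}$. Since $W_t=-v\int_0^t(x_r-vr)\,dr$,

$$\langle W_t\rangle=w_t,\qquad\operatorname{Var}W_t=2w_t,\qquad\operatorname{Cov}(W_t,x_t)=-y_t .$$

The conditional variance of $W_t$ given $x_t$ is $2w_t-y_t^2\ge0$, so $\eta=e^{y_t^2-2w_t}$. The upper bound in Eq. (13) is Eq. (9) for $Y=e^{-W}$.

For the lower bound, put $L=v\tau_s$, $\epsilon=\min(1,y)$ and $\kappa=y+\epsilon$. We use $\phi=e^{\kappa x}$ in Eq. (8). This is admissible by a cutoff argument, because all the weights have Gaussian tails. The numerator is $e^{\kappa^2}(e^{\kappa L}-1)^2$, and $\operatorname{Var}_A\phi\le e^{2\kappa^2}$.

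For $t\le\tau_s$ we have $\langle\eta\,\phi'(x_t)^2\rangle=\kappa^2e^{2\kappa^2+\Gamma(t)}$, where

$$\Gamma(t)=y_t^2-2w_t+2\kappa(vt-y_t).$$

Using $\dot y_t=v-y_t$, we find $\Gamma(0)=0$ and

$$\dot\Gamma=2y_t(\kappa-y_t)\ge2\epsilon\,y_t .$$

Since $y_t$ is concave and nonnegative, $\int_t^{\tau_s}y_r\,dr\ge y(\tau_s-t)/2$. Therefore $\Gamma(\tau_s)\ge0$ and

$$\int_0^{\tau_s}e^{\Gamma(t)}dt\le\frac{e^{\Gamma(\tau_s)}}{\epsilon y}.$$

During the relaxation stage, the mean of $x_t$ rises from $L-y$ toward $L$, so the exponent corresponding to $\Gamma$ is at most $\Gamma(\tau_s)+2\kappa y$.

Combining these estimates with $2\kappa L-\kappa^2-\Gamma(\tau_s)=2w-\epsilon^2$, we obtain

$$\mathcal V\ge\frac{(1-e^{-\kappa L})^2\,e^{2w-\epsilon^2}}{1+\dfrac{\kappa^2}{2\epsilon y}+\dfrac{\kappa^2}2\,e^{2\kappa y}\,(\tau-\tau_s)} .$$

Now $\kappa L\ge yv\tau_s\ge w$, $\epsilon\le1$ and $\kappa\le2y$. In particular, $\kappa^2/(2\epsilon y)\le2\max(1,y)\le2+2y$. The lower bound in Eq. (13) follows.

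It remains to check the two comparisons in the main text. For unit-variance Gaussian densities $\pi$ and $g$ whose means differ by $m$, one has $\int\pi^2/g=e^{m^2}$. Perfect virtual escorting has relative variance $\int\pi_B^2/g_0(\cdot,\tau)-1$, and here $m=ye^{-(\tau-\tau_s)}$.

For the single-state family $E+\vartheta\phi$, Girsanov's formula gives the Fisher information $\operatorname{Var}_A\phi+\frac12\int_0^\tau\langle\phi'(x_t)^2\rangle\,dt$ at $\vartheta=0$, while $d\Delta F/d\vartheta=\langle\phi\rangle_B-\langle\phi\rangle_A$. The Cramér–Rao bound is thus Eq. (8) with $\eta=1$. Writing $\pi_t$ for the instantaneous equilibrium density, the Cauchy–Schwarz inequality gives

$$\big(\langle\phi\rangle_B-\langle\phi\rangle_A\big)^2=\Big(v\int_0^{\tau_s}\!dt\int dx\,\pi_t\,\phi'\Big)^2\le v^2\tau_s\,e^{y^2}\int_0^{\tau_s}\big\langle\phi'(x_t)^2\big\rangle\,dt .$$

That bound is therefore at most $2v^2\tau_se^{y^2}$.
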